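# A short proof of the projection theorem for the All-k formulation of the Time-Dependent Travelling Salesman Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Godinho, Gouveia and Pesneau showed that the linear programming relaxation of their All-k model for the Time-Dependent Travelling Salesman Problem projects onto the relaxation of the Picard and Queyranne model augmented with cut inequalities in a layered graph. Their proof eliminates one family of variables, position by position, and then applies the max-flow/min-cut theorem. We give a short, self-contained proof that needs neither step. We split the flow on each arc into two parts so as to minimize the sum of the squared node excesses. Either the split is a feasible solution of the extended system, or the nodes with negative excess give a violated cut. The only result we use is that a continuous function attains its minimum on a box.

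## 1. Introduction

Let $V=\{1,\dots,n\}$, $n\ge 2$, be the node set of a complete directed graph without loops, and let node 1 be the depot. Using arc $(i,j)$ as the $h$-th arc of a tour costs $c_{ij}^h$. The Time-Dependent Travelling Salesman Problem (TDTSP) asks for a cheapest tour that leaves the depot, visits every other node once and returns.

Picard and Queyranne (1978) model a tour as a path in a layered graph. Abeledo et al. (2013) study the associated polytope, and Gouveia et al. (2019) survey layered graph models in general. Godinho et al. (2014) strengthen the Picard and Queyranne model by dividing the path into a part before and a part after a node $k$. Doing this for one node gives their Single(k) model, and doing it for all nodes gives their All-k model. Their main theorem states that, in the space of the original variables, the linear programming relaxation of All-k adds exactly one family of cut inequalities.

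Their proof is the only one we know of, and it has two stages. An appendix first eliminates the variables of the second part of the path, treating the constraints by family and by position, and obtains a reduced model. The max-flow/min-cut theorem is then applied to the reduced model. Here the first stage is replaced by the remark that two conservation equations can be added (Section 3). The second stage, including the flow theorem on which it rests, is replaced by one identity and a perturbation of a single arc (Section 4). No residual graph, augmenting path or duality theorem appears. The theorem follows in Section 5.

The tools have known sources. Proposition 4.1 below is an instance of the feasibility theorems of Gale (1957) and Hoffman (1960), although we prove it directly. Kaibel and Loos (2011) use Hoffman's theorem to project other flow formulations. Schrijver (2003, Chapter 11) proves Hoffman's theorem by minimizing the sum of the absolute excesses and then searching a residual graph. Using squares, so that the cut can be read from the signs, is the minimum-norm-point idea of Fujishige (1980, 2005). It also underlies the local balancing method of Awerbuch and Leighton (1993). Our contribution is only the resulting proof of the projection theorem.

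We keep the notation of Godinho et al., and quote statement numbers from the preprint version of their paper. For a model $P$, we write $P_L$ for its linear programming relaxation, $F(P_L)$ for the feasible set of the relaxation and $\mathrm{Proj}_z$ for projection onto the $z$ variables.

## 2. The Natural Formulation - The Picard and Queyranne Model

The layered graph $G_{PQ}$ has a source $s=1^1$, a sink $t=1^{n+1}$ and the set of inner nodes

$$W=\{j^h : j\in V\setminus\{1\},\ h=2,\dots,n\}.$$

Its arcs are $(s,j^2)$, $(j^n,t)$ and $(i^h,j^{h+1})$, for $i,j\ne1$, $i\ne j$ and $h=2,\dots,n-1$. The variable $z_{ij}^h$ belongs to the arc $(i^h,j^{h+1})$. We let $K_j=\{j^2,\dots,j^n\}$ be the set of copies of node $j$. No arc joins two nodes of $K_j$, and no arc joins $s$ to $t$.

For a vector $x$ indexed by the arcs and a node set $S$, let $x^-(S)$ and $x^+(S)$ be the sums of $x$ over the arcs entering and leaving $S$, respectively. We omit braces when $S$ is a single node. The relaxation $PQ_L$ of the Picard and Queyranne model is

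$$
\begin{array}{lll}
z^-(K_j)=1 & \text{for all } j\in V\setminus\{1\} & \text{(PQ1)}\\
z^+(s)=1 & & \text{(PQ2)}\\
z^-(v)=z^+(v) & \text{for all } v\in W & \text{(PQ3)}\\
0\le z\le 1. & & \text{(PQ4)}
\end{array}
$$

The objective function plays no role in what follows.

## 3. Extended Formulations - The Single(k) Model

Fix $k\in V\setminus\{1\}$, and put $K=K_k$ and $N=W\setminus K$. Let $x$ and $y$ be the flows before and after the visit to $k$. These are the vectors $z1^k$ and $z2^k$ of Godinho et al. The relaxation $\mathrm{Single}(k)_L$ consists of (PQ1), (PQ4), the bounds $0\le x,y\le 1$ and

$$
\begin{array}{lll}
x_a=0 & \text{if arc } a \text{ leaves } K \text{ or enters } t & \text{(H0a)}\\
y_a=0 & \text{if arc } a \text{ leaves } s \text{ or enters } K & \text{(H0b)}\\
x^+(s)=1 & & \text{(H1)}\\
x^-(v)=x^+(v) & \text{for all } v\in N & \text{(H2)}\\
x^-(v)=y^+(v) & \text{for all } v\in K & \text{(H3)}\\
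y^-(v)=y^+(v) & \text{for all } v\in N & \text{(H4)}\\
z=x+y. & & \text{(H5)}
\end{array}
$$

Constraints (H1)-(H5) are their $(H2P1_k)$-$(H2P5_k)$, with undefined variables read as zero. Besides the variables in (H0a) and (H0b), they leave undefined $x$ on the arcs entering $i^n$ and $y$ on the arcs leaving $i^2$, for $i\neq 1,k$, and they omit (H2) at $i^n$ and (H4) at $i^2$. By (H0a) and (H0b), these two equations read $x^-(i^n)=0$ and $y^+(i^2)=0$. They say precisely that those variables vanish, so the two descriptions agree.

Given $z\ge0$, we call $x$ a *split* of $z$ if $0\le x\le z$ and

$$
x_a=z_a \ \text{ if } a \text{ leaves } s \text{ or enters } K,\qquad
x_a=0 \ \text{ if } a \text{ leaves } K \text{ or enters } t.
$$

A conflict between the two prescriptions would require an arc from $s$ to $t$ or an arc inside $K$, and there is none. Hence the splits of $z$ form a nonempty box, in which the arcs with both ends in $N$ are free to vary.

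The *excess* of a split $x$ at node $v$ is $e(v)=x^-(v)-x^+(v)$. The split is *balanced* if $e(v)=0$ for all $v\in N$.

**Proposition 3.1** - *A triple $(z,x,y)$ is feasible for $\mathrm{Single}(k)_L$ if and only if $z\in F(PQ_L)$, $x$ is a balanced split of $z$, and $y=z-x$.*

**Proof:** Both sides include (PQ1), (PQ4) and $y=z-x$, so assume these. Then (H0a), (H0b) and the bounds on $x$ and $y$ say that $x$ is a split. For a split, (H1) is (PQ2) and (H3) is (PQ3) on $K$. On $N$, equations (H2) and (H4) add up to (PQ3), so together they are equivalent to (H2) and (PQ3). Finally, (H2) says that $x$ is balanced. Δ

## 4. Inequalities in the Space of the $z$ Variables

The cut inequalities of Godinho et al. for node $k$ are

$$z^-(S)\ge 1\qquad\text{for all } S \text{ with } K\subseteq S\subseteq W. \tag{Cut$_k$}$$

**Proposition 4.1** - *A point $z\in F(PQ_L)$ has a balanced split if and only if it satisfies (Cut$_k$).*

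**Proof:** Let $x$ be any split and let $K\subseteq S\subseteq W$. Add the excesses of the nodes of $S$. The arcs inside $S$ cancel, and the nodes of $K$ contribute $x^-(K)-x^+(K)=z^-(K)=1$. Thus

$$x^-(S)-x^+(S)=1+\sum_{v\in S\setminus K}e(v). \tag{1}$$

If $x$ is balanced, (1) gives $z^-(S)\ge x^-(S)\ge1$, which is (Cut$_k$).

For the converse, choose a split $x$ that minimizes $\sum_{v\in N}e(v)^2$, and let

$$S=K\cup\{v\in N: e(v)<0\}.$$

We claim that $x=z$ on the arcs entering $S$ and $x=0$ on the arcs leaving $S$. For an arc with an end in $K\cup\{s,t\}$, this is the definition of a split. For an arc $a=(u,v)$ with both ends in $N$, adding $\varepsilon$ to $x_a$ changes the sum of squares by

$$2\varepsilon\,\bigl(e(v)-e(u)+\varepsilon\bigr).$$

If $a$ enters $S$, then $e(v)<0\le e(u)$ and a small increase of $x_a$ would lower the sum, so $x_a=z_a$. If $a$ leaves $S$, then $e(u)<0\le e(v)$ and a small decrease would lower the sum, so $x_a=0$. This proves the claim, and (1) becomes

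$$z^-(S)=1+\sum_{v\in N:\ e(v)<0}e(v). \tag{2}$$

By (Cut$_k$) and (2), no node of $N$ has negative excess. On the other hand, $x^-(W)=z^+(s)=1$ and $x^+(W)=0$, so (1) applied to $W$ shows that the excesses on $N$ add up to zero. Hence they are all zero. Δ

Let $PQ_z^+(k)$ be the PQ model with the inequalities (Cut$_k$) added. Propositions 3.1 and 4.1 give the following result, which is Corollary 4.1 of Godinho et al.

**Corollary 4.1** - *For every $k\in V\setminus\{1\}$, $\ \mathrm{Proj}_z(F(\mathrm{Single}(k)_L))=F(PQ_z^+(k)_L)$.*

To illustrate the proof, take the example of Godinho et al. with $n=5$ and $k=4$, in which $z$ sends $1/2$ along each of the circuits $1,3,4,5,4,1$ and $1,2,3,2,5,1$. Every split is $0$ on the arc $(4^3,5^4)$ and $1/2$ on the arc $(5^4,4^5)$, so $e(5^4)=-1/2$. The minimizing split has excess $1/8$ at each inner node of the second circuit and excess $0$ at the remaining nodes of $N$. The proof returns $S=K\cup\{5^4\}$, and indeed $z^-(S)=1/2<1$.

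## 5. Extended Formulations - The All-k Model

The relaxation $\text{All-k}_L$ consists of (PQ1), (PQ4) and, for every $k\in V\setminus\{1\}$, the system of Section 3 with its own vectors $x^k$ and $y^k$. Let $PQ_z^+$ be the PQ model with the inequalities (Cut$_k$) added for every $k\in V\setminus\{1\}$. We can now prove the main theorem of Godinho et al., their Proposition 5.2.

**Proposition 5.1** - $\ \mathrm{Proj}_z(F(\text{All-k}_L))=F\bigl((PQ_z^+)_L\bigr)$.

**Proof:** The systems for different values of $k$ share only the variables $z$. Hence $z$ extends to a solution of $\text{All-k}_L$ if and only if it extends to a solution of $\mathrm{Single}(k)_L$ for each $k$. Now apply Corollary 4.1. Δ

The reduced model was not needed, but the results of Godinho et al. about it also follow. For a given $k$, its relaxation requires (PQ1), (PQ3), (PQ4) and (H1), that $x$ be a balanced split of $z$, and that $x=z$ on the arcs leaving $i^2$ for $i\ne1,k$. For a split, (H1) is (PQ2). The last requirement is redundant, since Proposition 3.1 and (H4) give $y^+(i^2)=0$. By Proposition 3.1, the relaxation of the reduced model is therefore the projection of the extended one onto the $z$ and $x$ variables, for one $k$ or for all of them. These are their Propositions 4.1 and 5.1, and the subject of their appendix.

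## 6. Conclusion

We have proved the projection theorem for the Single(k) and All-k models, for every $n\ge2$, without using any theorem on network flows. For each $k$, a single least-squares split settles whether a point of $F(PQ_L)$ extends to the new variables. If the split is balanced, it is the extension. Otherwise, the copies of $k$ together with the nodes of negative excess define a violated inequality (Cut$_k$).
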